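\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lop}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Newton--Schulz Entrance Rank from Isotropic Initialization\\
and Sharp Depth Thresholds for Saddle Bypass}
\author{Claude}
\date{Autonomous unpublished manuscript}

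\begin{document}
\maketitle

\begin{abstract}
Gradient flow on a matrix factorization typically leaves a small initialization at rank one and then stalls near a saddle. Muon applies finitely many Newton--Schulz steps to the normalized gradient and can leave at a higher rank. Long (2026) computed this entrance rank for a two-scale initialization and left isotropic initialization open. We solve the isotropic case, where the rank is given by a water-filling rule. The same theorem determines the rank for all power-law scalings of the rows and of a vanishing stabilizer, with no eigenvalue gaps and no excluded exponents. We then find the exact worst-case depth for bypassing the first saddle, given a simple positive spectrum and the residual inertia, and express it in closed form up to one step. For rotation-invariant inputs and large samples no inertia condition is needed: three steps suffice in every dimension and at every width of at least two, and two steps may fail.
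\end{abstract}

\section{Introduction}

Muon replaces a matrix gradient by an approximation to its polar factor \citep{jordan}. The approximation consists of a few Newton--Schulz iterations \citep{bjorck}, so small singular values are amplified only by a bounded factor. This matters for factorized models trained from small weights, where singular values can be separated by powers of the initialization scale.

The two extremes behave differently. Gradient flow learns one direction at a time and passes near low-rank saddles \citep{saxe,li}. Exact or smoothed polar updates move the directions at comparable speeds \citep{ma,kang,rhee}. A recurring difficulty is the alignment of singular vectors with the task. \citet{kang} control it for a fully observed target with one factor initialized at zero, \citet{rhee} derive rates in small models, and \citet{jacobs} assume it when studying gradient noise.

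The closest work is \citet{long}, who treats a fixed number $K$ of cubic iterations in a quadratic network. There one hidden row starts at scale $\eps$, the others start at scale $\eps^b$ with $b>1$, and the stabilizer is proportional to $\eps$. Long's Theorem~7 gives the rank at which the path leaves the origin, provided the leading task eigenvalues are distinct and $b$ avoids an exceptional set. Long's Theorem~14 gives a sufficient depth for bypassing the first gradient-flow saddle under a residual-inertia condition. The proof starts near a rank-one shape and follows a chain of local passages. An isotropic initialization need not start near any such shape. That case is posed there as open, and the removal of the leading gap is left for future work.

We strengthen both theorems. Theorem~\ref{thm:entrance} determines the entrance rank for isotropic initialization, and more generally for arbitrary row and stabilizer exponents. It needs no gaps and has no exceptional set. Theorem~\ref{thm:depth} extends the bypass guarantee to all these regimes with a smaller depth requirement, and Theorem~\ref{thm:sharp} shows that this requirement is optimal in the worst case. Theorem~\ref{thm:three} removes the inertia condition for rotation-invariant inputs, where the sharp depth is three.

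The new ingredient is a global monotonicity. In the homogeneous equation that governs the neighborhood of the origin, the trace of the task matrix on each leading singular subspace \emph{of the gradient} can only increase. This resembles the sorting property of the Toda and double-bracket flows \citep{deift,brockett}, although here the singular values move as well. It reduces the matrix dynamics to a scalar system with integrable errors. From \citet{long} we take the self-similar shapes and their boundary equation, the use of exterior powers, the rank--inertia bound, and the argument that turns a loss gap into bypass. The relative entropy below is the usual Lyapunov function of replicator dynamics \citep{hofbauer}, which Long applies to diagonal solutions. We reprove what we use from that paper.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:entrance} states the entrance theorem. Sections~\ref{sec:bypass} and~\ref{sec:inertia} derive the depth thresholds, and Section~\ref{sec:examples} treats random inputs and an example. The appendices contain the proofs.

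\medskip\noindent Notations. We write $\norm\cdot$ for the Frobenius norm and $n_+(A)$ for the number of positive eigenvalues of a symmetric matrix $A$. The $j$th exterior power of $A$ is $\wedge^jA$, and $A^{[j]}=\frac{d}{dt}\wedge^j e^{tA}|_{t=0}$. Constants in $O(\cdot)$ and $\asymp$, and the small constant $c>0$, may depend on the fixed data and seed but never on $\eps$.

\section{Main Results}\label{sec:model}
This section sets up the dynamics and the notions in which the results are stated.

\subsection{Quadratic learning tasks}
The network $x\mapsto\norm{Wx}^2$ with $W\in\R^{m\times r}$ has predictor $M=W^\top W$. Put $\bar r=\min\{m,r\}$. Up to a constant, half the mean squared error on data $(x_l,y_l)_{l\le n}$ is
\[
\Phi(M)=-\ip CM+\tfrac12\ip M{\Lop(M)},\qquad
C=\frac1n\sum_ly_lx_lx_l^\top,\qquad
\Lop(M)=\frac1n\sum_l(x_l^\top Mx_l)x_lx_l^\top .
\]
More generally, a \emph{task} consists of a symmetric matrix $C$ and a self-adjoint positive-semidefinite operator $\Lop$ with $\ip M{\Lop(M)}>0$ for every nonzero $M\succeq0$. Data whose inputs span $\R^r$ define a task. The residual is $R(M)=C-\Lop(M)$, and the negative factor gradient is $G(W)=2WR(M)$. A predictor $M\succeq0$ is \emph{stationary} if $MR(M)=0$.

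\begin{assumption}[Task spectrum]\label{ass}
The matrix $C$ is nonsingular, and its eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ satisfy $\lambda_1>0$.
\end{assumption}

This assumption is in force throughout. An \emph{ordered eigenbasis} is an orthonormal basis with $Cv_i=\lambda_iv_i$.

\subsection{Spectral depth and graded initialization}
Let $P_0(X)=X$ and $P_{k+1}=\frac32P_k-\frac12P_kP_k^\top P_k$. Depth zero is a time change of gradient flow, so we fix $K\ge1$. Then $P_K(X)=Xq(X^\top X)=q(XX^\top)X$ for a polynomial $q$ with
\begin{equation}\label{eq:q}
q(0)=a:=(3/2)^K,\qquad q(1)=1,\qquad q'\le-\tfrac12\ \text{ on }[0,1].
\end{equation}
Let the seed $U\in\R^{m\times r}$ have independent standard normal entries. We study
\begin{equation}\label{eq:flow}
\frac{dW}{dt}=P_K\!\left(\frac{G(W)}{\norm{G(W)}+\eta}\right),\qquad
W(0)=\diag(\eps^{b_1},\dots,\eps^{b_m})\,U,\qquad \eta=c_\eta\eps^\gamma,
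\end{equation}
as $\eps\downarrow0$ with $U$ fixed. Here $1=b_1\le\dots\le b_m$, $c_\eta>0$ and $0<\gamma\le\infty$, where $\gamma=\infty$ means $\eta=0$. We write $M^\eps(t)$ for the predictor. The \emph{isotropic regime} is $b_1=\dots=b_m=1$ with $\gamma\ge1$. The regime of \citet{long} is $b_2=\dots=b_m>1$ with $\gamma=1$.

\subsection{Continuation time}
Put $Y=WR(M)$ and $\nu=\eta/2$. A prime denotes differentiation in the time $\tau$ defined by $dt/d\tau=\norm Y+\nu$. Equation~\eqref{eq:flow} becomes
\begin{equation}\label{eq:tau}
W'=YB,\qquad B=q\!\left(\frac{Y^\top Y}{(\norm Y+\nu)^2}\right),\qquad I\preceq B\preceq aI,
\end{equation}
with $W'=0$ when $Y=0$. If $\eta=0$ and $t$ stays bounded as $\tau\to\infty$, we extend the path by its limit.

\begin{proposition}[Continuation; \citealp{long}]\label{prop:global}
The field in \eqref{eq:tau} is locally Lipschitz in $(W,\nu)$ for $\nu\ge0$. Every solution exists for all $\tau\ge0$, keeps its column space, and has nonincreasing loss. It converges to a factor of a stationary predictor, called its terminal predictor.
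\end{proposition}

\subsection{Visits and bypass}
\begin{definition}
Fix a seed and a nonzero stationary predictor $M_\dagger$. The path \emph{visits} $M_\dagger$ if $\inf_t\norm{M^\eps(t)-M_\dagger}\to0$ as $\eps\downarrow0$. It \emph{bypasses} $M_\dagger$ if
\[
\liminf_{\eps\downarrow0}\,\inf_{t\ge0}\norm{M^\eps(t)-M_\dagger}>0
\qquad\text{and}\qquad
\limsup_{\eps\downarrow0}\,\inf_{t\ge0}\Phi(M^\eps(t))<\Phi(M_\dagger).
\]
\end{definition}
For the first gradient-flow stationary point, this is Long's definition of bypass.

\section{Gaussian Entrance from Arbitrary Row Scales}\label{sec:entrance}
We first describe the shapes in which a path can leave the origin, and then determine which one is selected.

\subsection{Leading shapes and entrance orbits}
\begin{lemma}[Water-filling]\label{lem:water}
Let $\mu\in\R^k$ have a positive entry. There are a unique \emph{level} $s>0$ and a unique probability vector of \emph{weights} $\pi$ such that
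\[
\mu_iq(\pi_i)=s\ \text{ if }\pi_i>0,\qquad a\mu_i\le s\ \text{ if }\pi_i=0 .
\]
Appending entries to $\mu$ does not decrease $s$.
\end{lemma}

Let $s_j$ and $\pi^{(j)}$ be the level and weights of $(\lambda_1,\dots,\lambda_j)$, and define
\[
D=\#\{i\le\bar r:\ \pi^{(\bar r)}_i>0\}.
\]
Then $\lambda_1=s_1\le\dots\le s_D=s_{\bar r}$. Consequently
\begin{equation}\label{eq:D}
a\lambda_j>s_j\ \text{ for }j\le D,\qquad a\lambda_{D+1}\le s_D\ \text{ if }D<\bar r .
\end{equation}
For $j\le\bar r$, all entries of $\pi^{(j)}$ are positive exactly when $j\le D$.

A \emph{leading shape} of rank $j\le D$ is a matrix $X=\sum_{i\le j}(\pi^{(j)}_i)^{1/2}\ell_iv_i^\top$, where the $\ell_i$ are orthonormal and $(v_i)$ is an ordered eigenbasis. Its row space $\cE$ is a \emph{leading subspace}. Equal eigenvalues have equal weights, so $\cE$ determines $X^\top X$. There is only one leading subspace of dimension $j$ if $j=r$ or $\lambda_j>\lambda_{j+1}$.

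\begin{proposition}[Entrance orbits]\label{prop:orbit}
For each leading shape $X\in\R^{j\times r}$ of rank $j$, the differential equation in \eqref{eq:flow} with $\eta=0$ has a unique solution with $W(t)=tP_K(X)+O(t^3)$ as $t\downarrow0$. Its predictor $\overline M_\cE(t)$ depends on $X$ only through $\cE$.
\end{proposition}

Let $(0,t_\cE)$ be the maximal interval on which the gradient along this orbit is nonzero. If $\lambda_1>\lambda_2$, let $M_1$ be the terminal predictor of the rank-one entrance orbit. Since $q(1)=1$, that orbit is the gradient-flow orbit leaving the origin along $v_1$. Thus $M_1$ is the first nonzero stationary point of gradient flow from small initialization \citep{li,long}.

\subsection{Clocks}
Direction $j$ will catch up with the leading one at time $\tau\approx\theta_j\log(1/\eps)$, when $\norm W\asymp\eps^{\beta_j}$.

\begin{definition}[Entrance rank]
Put $\beta_1=\min\{1,\gamma\}$ and $\theta_1=(1-\beta_1)/(a\lambda_1)$. For $1\le j<D$ put
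\begin{equation}\label{eq:clock}
\theta_{j+1}=\theta_j+\frac{b_{j+1}-b_j+a(\lambda_j-\lambda_{j+1})\theta_j}{a\lambda_{j+1}-s_j},
\qquad \beta_{j+1}=\beta_j-s_j(\theta_{j+1}-\theta_j).
\end{equation}
Define $d=\max\{j\le D:\beta_j\ge0\}$. The exponents are \emph{critical} if $\beta_d=0$.
\end{definition}

The denominators are positive by \eqref{eq:D}, and induction gives $\beta_j=b_j-a\lambda_j\theta_j$. In Long's regime the numbers $1-\beta_j$ are the clocks of that paper.

\subsection{The first-radius limit}
\begin{theorem}[Gaussian entrance]\label{thm:entrance}
Fix a task, a width, a depth $K\ge1$, and any exponents in \eqref{eq:flow}. There is $\rho_0>0$ such that the following holds for almost every seed and every $\rho\in(0,\rho_0]$.
\begin{enumerate}
\item[(i)] For small $\eps$, the first time $t^\eps_\rho$ at which $\norm{M^\eps}=\rho$ is finite. Every limit point of $M^\eps(t^\eps_\rho)$ as $\eps\downarrow0$ has rank exactly $d$.
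\item[(ii)] If the exponents are not critical, there is a leading subspace $\cE=\cE(U)$ of dimension $d$ such that $M^\eps\to\overline M_\cE$ locally uniformly on $(0,t_\cE)$. Moreover, $t^\eps_\rho$ converges to the corresponding hitting time of $\overline M_\cE$. The subspace $\cE(U)$ is uniformly distributed among the leading subspaces of dimension $d$.
\end{enumerate}
In the isotropic regime the exponents are never critical, and $d=D$.
\end{theorem}

The limit is deterministic unless $\lambda_d=\lambda_{d+1}$. The theorem also quantifies the effect of the stabilizer. For $\bar r\ge2$, a second direction enters exactly when
\[
a\lambda_2>\lambda_1\qquad\text{and}\qquad \bigl(1+(a-1)\min\{1,\gamma\}\bigr)\lambda_2\ge b_2\lambda_1 .
\]
The next result estimates the required depth without inverting $q$.

\begin{proposition}[Depth needed for a given rank]\label{prop:depth}
Let $2\le j\le\min\{m,n_+(C)\}$, and put
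\[
\Delta_j=\sum_{i<j}\Bigl(\frac{\lambda_i^2}{\lambda_j^2}-1\Bigr),\qquad
K_j^\circ=1+\bigl\lfloor\log_{9/4}(1+\Delta_j)\bigr\rfloor .
\]
There is $K_j\in\{K_j^\circ,K_j^\circ+1\}$ such that $D\ge j$ if and only if $K\ge K_j$. For general exponents, $d\ge j$ whenever
\begin{equation}\label{eq:suff}
(3/2)^K\lambda_j>\frac{b_j}{\min\{1,\gamma\}}\Bigl(\sum_{i<j}\lambda_i^2\Bigr)^{1/2}.
\end{equation}
\end{proposition}

\subsection{How sorting produces the clocks}
Near the origin, $Y$ solves $Y'=YBC$ up to a relative error $O(\norm M)$. In this homogeneous equation, the right singular vectors with values $\sigma_i>\sigma_l$ rotate at the speed
\[
\frac{q_i\sigma_i^2+q_l\sigma_l^2}{\sigma_i^2-\sigma_l^2}\,C_{il},
\]
where the $q_i\ge1$ are the eigenvalues of $B$ and $C_{il}$ is an entry of $C$ in the singular basis. The fraction is at least one, whatever the singular values are. Every rotation therefore moves task energy toward the larger singular values, and the singular basis must approach an eigenbasis. The wrong limits are unstable and attract only a null set of seeds.

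After a time that does not depend on $\eps$, the logarithm of $\sigma_i$ thus grows at rate $\lambda_iq_i$, up to an integrable error. A small singular value grows at rate $a\lambda_i$, while a group of $j$ dominant ones grows at the common rate $s_j$. The recursion \eqref{eq:clock} lists the intersections of these lines.

\section{Continuation and All-Time Bypass}\label{sec:bypass}
The entrance theorem controls a bounded stretch of the path, and monotonicity of the loss controls the rest. The next statement adapts Theorem~10 of \citet{long} so that it does not require a unique limit.

\begin{proposition}[Loss transfer]\label{prop:transfer}
Fix a seed as in Theorem~\ref{thm:entrance}, a nonzero stationary predictor $M_\dagger$, and a radius $\rho\le\rho_0$ smaller than $\norm{M_\dagger}$. Suppose that, from every limit point of $W^\eps(t_\rho^\eps)$, the solution of \eqref{eq:tau} with $\nu=0$ has terminal loss below $\Phi(M_\dagger)$. Then the path bypasses $M_\dagger$. If instead the exponents are not critical and $\overline M_{\cE(U)}$ has terminal predictor $M_\dagger$, the path visits $M_\dagger$.
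\end{proposition}

When the entrance orbit is deterministic, the distance and loss margins in the proof do not depend on the seed.

\section{Residual Inertia and a Sharp Depth Threshold}\label{sec:inertia}
\subsection{Rank and terminal inertia}
\begin{lemma}[Rank--inertia bound; \citealp{long}]\label{lem:inertia}
A solution of \eqref{eq:tau} with terminal predictor $M_s$ satisfies $\rank W(0)+n_+(R(M_s))\le r$.
\end{lemma}

For a nonzero stationary predictor $M_\dagger$ of rank at most $m$, define its \emph{inertia index}
\[
\iota(M_\dagger)=\min\bigl\{n_+(R(M)):\ M\text{ stationary},\ \rank M\le m,\ \Phi(M)\ge\Phi(M_\dagger)\bigr\}\le r-1 .
\]
Stationary predictors have loss at most $\Phi(0)$, so $\iota(M_1)$ is the number $p_*^{(q)}$ of \citet{long}.

\subsection{The depth threshold}
\begin{theorem}[Bypass]\label{thm:depth}
Suppose $M_\dagger$ does not minimize $\Phi$ over $M\succeq0$, and put $j=r+1-\iota(M_\dagger)$. Then $2\le j\le r$. For any exponents in \eqref{eq:flow}, the path bypasses $M_\dagger$ almost surely whenever $d\ge j$. If $j\le\min\{m,n_+(C)\}$, this holds at every depth satisfying \eqref{eq:suff}, and in the isotropic regime it holds at every depth $K\ge K_j$.
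\end{theorem}

With $p=\min\{m,n_+(C)\}$ and $M_\dagger=M_1$, the condition $j\le p$ is Long's inertia condition. The depth requirement of Long's Theorem~14 is
\[
(3/2)^K\lambda_p>\bigl(1+2(p-1)\max\{1,b-1\}\bigr)\Bigl(\sum_{i\le p}\lambda_i^2\Bigr)^{1/2}.
\]
In the same regime, \eqref{eq:suff} replaces $p$ by $j$ and the first factor on the right by $b$. The rank condition $d\ge j$ cannot be weakened.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $C\succ0$ have distinct eigenvalues, and let $2\le j\le r$. There is a finite data set with task matrix $C$ and $\iota(M_1)=r+1-j$ with the following property. For every width, depth, and noncritical exponents, the path almost surely bypasses $M_1$ if $d\ge j$ and almost surely visits $M_1$ if $d<j$.
\end{theorem}

In the isotropic regime, the worst-case bypass depth over tasks with this $C$ and this index is therefore exactly $K_j$ when $m\ge j$. When $m<j$, no depth works for all of them.

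\section{Random Inputs and an Exact Task}\label{sec:examples}
For rotation-invariant inputs, rank two is enough regardless of the inertia. Let $(x_l,y_l)$ be independent copies of $(x,y)$, where the law of $x$ is invariant under $O(r)$, $0<\mathbb E\norm x^4<\infty$, and $\mathbb Ey^2<\infty$. The population task is
\[
C=\mathbb E[yxx^\top],\qquad \Lop(M)=\varkappa\,(2M+\tr(M)I)\quad\text{for some }\varkappa>0 .
\]
A best rank-one predictor is $\lambda_1v_1v_1^\top/(3\varkappa)$. Its residual has eigenvalues $0$ and $\lambda_i-\lambda_1/3$ for $i\ge2$. So it is a saddle, rather than a global minimizer, exactly when $\lambda_2>\lambda_1/3$.

\begin{theorem}[Three steps suffice]\label{thm:three}
Let the population matrix $C$ satisfy Assumption~\ref{ass} and $\lambda_2>\lambda_1/3$. Fix $m\ge2$ and $K\ge1$ in the isotropic regime. Almost surely, for all large $n$ and almost every seed, the following holds for the empirical task.
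\begin{enumerate}
\item[(i)] If $(3/2)^K>\lambda_1/\lambda_2$, the path bypasses every rank-one stationary predictor. This is the case for every $K\ge3$.
\item[(ii)] If $(3/2)^K<\lambda_1/\lambda_2$, the path visits $M_1$.
\end{enumerate}
\end{theorem}

Two steps can fail. The labels $y=x^\top\diag(1,\frac1{10},0,\dots,0)\,x$ give $\lambda_1/\lambda_2=31/13>9/4$.

The $24$-sample task of \citet[Section~6]{long} has $m=r=3$, $C=\diag(3,2,1)$ and $R(M_1)=\diag(0,-1,\frac{11}{20})$, and its operator $\Lop$ preserves diagonal matrices. As in the proof of Theorem~\ref{thm:sharp}, noncritical ranks one and two visit $M_1$, while rank three bypasses it. Here $K_3^\circ=4$ and $(3/2)^4>\sqrt{13}$, so the isotropic threshold is four. At Long's exponent $b=5/4$, inequality \eqref{eq:suff} also certifies the true threshold four, whereas the earlier general bound gives eight.

\section{Conclusion}
The singular vectors of the gradient sort themselves near the origin, and this determines the entrance rank for isotropic and graded initializations alike. Several questions remain. At critical exponents we determine the rank and obtain bypass, but we do not prove that the limit is unique. Our threshold is exact in the worst case and for rotation-invariant inputs, yet other tasks may bypass the saddle earlier. The scalar analysis uses the monotonicity of $q$, which fails for the tuned quintic iteration used in practice. Momentum and discrete steps are not treated.

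\appendix
\section{Foundations and Structural Tools}

\subsection{The scalar polynomial and continuation}
Let $q_{(k)}$ be the polynomial at depth $k$, and put $y_k=xq_{(k)}(x)^2$. Then
\[
y_{k+1}=y_k(3-y_k)^2/4,\qquad q_{(k+1)}=q_{(k)}\,(3-y_k)/2 .
\]
The first map is an increasing bijection of $[0,1]$. The factor $(3-y_k)/2$ is therefore at least one and nonincreasing in $x$. Since $q_{(1)}'=-\frac12$, induction gives \eqref{eq:q}. Also, for $0<x\le1$,
\[
\frac1{y_{k+1}}-\frac4{9y_k}=\frac{4(6-y_k)}{9(3-y_k)^2}\in\Bigl[\frac8{27},\frac59\Bigr].
\]
Summing the geometric series and multiplying by $a^2x$ gives
\begin{equation}\label{eq:twosided}
\tfrac8{15}(a^2-1)\,x\ \le\ a^2/q(x)^2-1\ \le\ (a^2-1)\,x\qquad(0\le x\le1).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
The map $(Y,\nu)\mapsto YB$ is homogeneous of degree one and Lipschitz on $\{\norm Y+\nu=1\}$, hence Lipschitz. For $f(W)=\Phi(W^\top W)$ we have $\nabla f=-2Y$, $f'\le-2\norm Y^2$ and $\norm{W'}\le a\norm Y$. The positivity of $\Lop$ makes the sublevels of $f$ compact, so solutions are global.

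By \citet[Theorem~2.2]{absil}, a bounded $C^1$ curve converges if $f$ is analytic, $f'\le-c\norm{\nabla f}\norm{W'}$, and $f'=0$ implies $W'=0$. These conditions hold, and the limit is an equilibrium, so $Y=0$ there. Finally, a nonconstant solution solves the linear equation $W'=W(RB)$. It is therefore $W(0)$ times an invertible matrix.
\end{proof}

\subsection{Water-filling and relative entropy}
\begin{proof}[Proof of Lemma~\ref{lem:water}]
Extend $q^{-1}:[1,a]\to[0,1]$ by zero to $[1,\infty)$. The conditions say that $s\ge\max_i\mu_i$, that $\pi_i=q^{-1}(s/\mu_i)$ when $\mu_i>0$, and that $\pi_i=0$ otherwise. The sum of these values is continuous in $s$, is at least one at $s=\max_i\mu_i$, and decreases strictly until it vanishes. It equals one exactly once. Extra entries can only increase the sum.
\end{proof}

\begin{lemma}[Entropy decrease]\label{lem:entropy}
Let $\mu$ have level $s$ and weights $\pi$. For locally Lipschitz functions $u_i$ put $\xi_i=e^{2u_i}/\sum_le^{2u_l}$. Suppose that, for a function $\omega\ge0$,
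\[
|u_i'-\mu_iq(\xi_i)|\le\omega\ \text{ if }\pi_i>0,\qquad u_i'\le(s/a)\,q(\xi_i)+\omega\ \text{ if }\pi_i=0 .
\]
Then $H=\sum_{\pi_i>0}\pi_i\log(\pi_i/\xi_i)\ge0$ satisfies $H'\le-(s/a)\norm{\xi-\pi}^2+4\omega$.
\end{lemma}
\begin{proof}
Differentiation gives $H'=2\sum_i(\xi_i-\pi_i)(u_i'-s)$. Put $\tilde\mu_i=s/q(\pi_i)\ge s/a$. By \eqref{eq:q}, the $i$th summand is at most
\[
\tilde\mu_i(\xi_i-\pi_i)\bigl(q(\xi_i)-q(\pi_i)\bigr)+\omega|\xi_i-\pi_i|
\le-\frac s{2a}(\xi_i-\pi_i)^2+\omega|\xi_i-\pi_i| .\qedhere
\]
\end{proof}

\subsection{Two projector inequalities}
For an orthogonal projector $\Pi$ of rank $j$, put
\[
\delta(\Pi)=\lambda_1+\dots+\lambda_j-\tr(C\Pi),\qquad \Gamma(\Pi)=\norm{(I-\Pi)C\Pi}^2 .
\]
Ky Fan's inequality says that $\delta(\Pi)\ge0$. Let $\Sigma_j$ be the finite set of numbers $\sum_{i\le j}\lambda_i-\sum_{i\in I}\lambda_i$ with $I\subset\{1,\dots,r\}$.

\begin{lemma}\label{lem:proj}
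With constants depending only on $C$, we have $\dist(\delta(\Pi),\Sigma_j)=O(\Gamma(\Pi))$ and $\Gamma(\Pi)=O(\delta(\Pi))$.
\end{lemma}
\begin{proof}
Write $\Pi=\Pi_0+\Pi_1$, where $\Pi_0$ is the block-diagonal part with respect to the eigenspaces of $C$. Since $\norm{C\Pi-\Pi C}^2=2\Gamma$, we have $\norm{\Pi_1}^2=O(\Gamma)$. Let $t_i\in[0,1]$ be the eigenvalues of $\Pi_0$ in a common eigenbasis with $C$. Then $\sum_it_i(1-t_i)=\norm\Pi^2-\norm{\Pi_0}^2=\norm{\Pi_1}^2$. So each $t_i$ is within $O(\Gamma)$ of $0$ or $1$. As $\tr(C\Pi)=\sum_i\lambda_it_i$, the first bound follows.

For the second, write $\Pi$ in an ordered eigenbasis. Then
\[
\delta=\sum_{i\le j}(\lambda_i-\lambda_j)(1-\Pi_{ii})+\sum_{i>j}(\lambda_j-\lambda_i)\Pi_{ii}
\ge\sum_i|\lambda_i-\lambda_j|\,\Pi_{ii}(1-\Pi_{ii}).
\]
Expanding $(I-\Pi)(C-\lambda_jI)\Pi$ gives $\sqrt\Gamma\le\sum_i|\lambda_i-\lambda_j|\sqrt{\Pi_{ii}(1-\Pi_{ii})}$. Now apply Cauchy--Schwarz.
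\end{proof}

\section{Gaussian Entrance}

\subsection{The singular frame of the gradient}
Take $\rho_0$ so small that $R=R(M)$ has a bounded inverse on $\{\norm M\le\rho_0\}$. In that region $W$ and $Y$ have comparable singular values. Differentiating $Y=WR$ gives
\begin{equation}\label{eq:Y}
Y'=Y(BC+E),\qquad E=-B\Lop(M)-R^{-1}\Lop(M')=O(\norm M).
\end{equation}
The \emph{homogeneous equation} is $Y'=YBC$, with $B$ as in \eqref{eq:tau} and any $\nu\ge0$.

A nonzero solution of either equation is analytic and has constant rank. By Rellich's theorem, an analytic curve of symmetric matrices has an analytic orthonormal eigenbasis \citep[Chapter~II, \S6]{kato}. Two eigenvalue branches of $Y^\top Y$ either coincide or meet in a discrete set. Outside a discrete set of times, we can therefore label this basis $z_1,\dots,z_r$ so that the singular values satisfy $\sigma_1\ge\dots\ge\sigma_r\ge\sigma_{r+1}:=0$. Put
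\[
u_i=\log\sigma_i,\quad \xi_i=\frac{\sigma_i^2}{\norm Y^2},\quad
\hat\xi_i=\frac{\sigma_i^2}{(\norm Y+\nu)^2},\quad q_i=q(\hat\xi_i),\quad
C_{il}=z_i^\top Cz_l,\quad E_{il}=z_i^\top Ez_l .
\]
For $i\le\rank Y$, the function $u_i$ is locally Lipschitz. Since $Bz_i=q_iz_i$, the entries of $(Y^\top Y)'$ in this basis give
\begin{align}
u_i'&=q_iC_{ii}+E_{ii},\label{eq:u}\\
(\sigma_i^2-\sigma_l^2)\ip{z_i'}{z_l}&=(q_i\sigma_i^2+q_l\sigma_l^2)C_{il}+\sigma_i^2E_{il}+\sigma_l^2E_{li}\qquad(l\ne i).\label{eq:z}
\end{align}
Let $\Pi_j$ be the projector onto the span of $z_1,\dots,z_j$. Put $\delta_j=\delta(\Pi_j)$ and $\Gamma_j=\Gamma(\Pi_j)=\sum_{i\le j<l}C_{il}^2$. The matrix $\ip{z_i'}{z_l}$ is antisymmetric, so
\begin{equation}\label{eq:delta}
\delta_j'=-2\sum_{i\le j<l}\ip{z_i'}{z_l}\,C_{il},\qquad C_{jj}=\lambda_j+\delta_{j-1}-\delta_j .
\end{equation}
Applying Ky Fan's inequality after removing or adding one vector gives
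\begin{equation}\label{eq:kyfan}
C_{ii}\ge\lambda_j-\delta_j\quad(i\le j),\qquad C_{ll}\le\lambda_{j+1}+\delta_j\quad(l>j).
\end{equation}

\subsection{Sorting and the homogeneous limit}
\begin{lemma}[Sorting]\label{lem:sort}
Along the homogeneous equation, for each $j\le\rank Y$, the function $\delta_j$ is nonincreasing and $\delta_j'\le-2\Gamma_j$. It converges exponentially fast as $\tau\to\infty$, and $\int_0^\infty\sqrt{\Gamma_j}\,d\tau<\infty$.
\end{lemma}
\begin{proof}
Let $i\le j<l$. If $\sigma_i>\sigma_l$, then \eqref{eq:z} gives $\ip{z_i'}{z_l}C_{il}\ge C_{il}^2$. If $\sigma_i=\sigma_l$, it gives $C_{il}=0$. Hence $\delta_j'\le-2\Gamma_j$ between relabelings.

A relabeling only permutes branches with the same positive singular value, and these have the same $q_i$. By \eqref{eq:u}, they are ordered by decreasing $C_{ii}$ immediately afterwards. So $\delta_j$ can only jump downward.

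It follows that $\delta_j$ has a limit $\delta_j^\infty$ and that $\Gamma_j$ is integrable. Lemma~\ref{lem:proj} gives $\delta_j^\infty\in\Sigma_j$, and then $\delta_j-\delta_j^\infty=O(\Gamma_j)$ at late times. The convergence is therefore exponential, and $\int_\tau^\infty\Gamma_j=O(e^{-c\tau})$. Cauchy--Schwarz on unit intervals proves the last claim.
\end{proof}

\begin{lemma}[Almost every homogeneous solution]\label{lem:hom}
Let $1\le k\le m$ and $\nu\ge0$. For almost every $Y(0)\in\R^{k\times r}$, the homogeneous solution satisfies $\norm Y\to\infty$, and $X=Y/\norm Y$ converges to a leading shape of rank $\min\{k,D\}$.
\end{lemma}
\begin{proof}
\emph{Convergence.} Fix a top eigenvector $v_1$ and assume $Y(0)v_1\ne0$. We have
\[
(Yv_1)'=\lambda_1\,q\bigl(YY^\top/(\norm Y+\nu)^2\bigr)Yv_1,
\]
so $\norm Y\ge ce^{\lambda_1\tau}$. By Lemma~\ref{lem:sort} and \eqref{eq:delta}, $C_{ii}$ converges exponentially to some $\mu_i$ for each $i\le\rank Y$. Thus $u_i'=\mu_iq(\xi_i)+O(e^{-c\tau})$, and $\mu_1>0$ because $\sigma_1$ grows exponentially. Let $s$ and $\pi$ be the level and weights of $\mu$. Lemma~\ref{lem:entropy} makes $\norm{\xi-\pi}^2$ integrable. Since $\xi$ is Lipschitz, $\xi\to\pi$.

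With $w=1/\norm Y$ and $\bar s=\ip X{XBC}$, the pair $(X,w)$ solves the smooth autonomous system
\begin{equation}\label{eq:X}
X'=XBC-\bar sX,\qquad w'=-\bar sw,\qquad B=q\bigl(X^\top X/(1+\nu w)^2\bigr).
\end{equation}
Write $X=\sum_i\sqrt{\xi_i}\,\ell_iz_i^\top$. Then
\[
X'=\sum_i\sqrt{\xi_i}\,(q_iC_{ii}-\bar s)\,\ell_iz_i^\top+\sum_i\sum_{l\ne i}\sqrt{\xi_i}\,q_iC_{il}\,\ell_iz_l^\top ,
\]
and the second sum is integrable by Lemma~\ref{lem:sort}. Choose a function $\varphi$ that vanishes near $0$ and equals $\sqrt{\pi_i/x}$ for $x$ near each positive $\pi_i$. The map $\Psi(X)=X\varphi(X^\top X)$ is smooth near the compact set of matrices with squared singular values $\pi$. There it resets each singular value to its limit, so its derivative annihilates the first sum. Hence $\Psi(X)'$ is integrable, while $\Psi(X)-X\to0$. So $(X,w)$ converges to an equilibrium $(X_*,0)$ of \eqref{eq:X}, at which $\bar s=s>0$.

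\emph{Instability of the other limits.} The equilibrium equation shows that $X_*=\sum_{i\le j}\sqrt{\pi_i}\,\ell_iz_i^\top$, where $j=\rank X_*$, $Cz_i=\mu_iz_i$ and $\mu_iq(\pi_i)=s$. Suppose $Cv=\lambda v$ and $X_*v=0$. A variation $\ell v^\top$ changes neither $XX^\top$ nor $XCX^\top$ to first order. The linearization of \eqref{eq:X} therefore sends it to $(\lambda q(X_*X_*^\top)-sI)\ell v^\top$. This gives the eigenvalues $s(\lambda/\mu_i-1)$, and also $a\lambda-s$ if $j<k$.

If no eigenvalue of the first kind is positive, the $\mu_i$ are the $j$ largest eigenvalues of $C$. Then $X_*$ is a leading shape and $j\le\min\{k,D\}$. If $j<\min\{k,D\}$, then $a\lambda_{j+1}-s_j>0$ by \eqref{eq:D}. So every limit other than the asserted ones has a positive eigenvalue.

For a $C^1$ local diffeomorphism of a manifold, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set \citep[Theorem~2]{lee}. Extend \eqref{eq:X} to small negative $w$, multiply it by a positive function to make it complete, and apply this result to the time-one map. The map $Y\mapsto(X,w)$ is a diffeomorphism onto $\{w>0\}$, which finishes the proof.
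\end{proof}

\subsection{Entrance orbits}
With $\eta=0$, the substitution $W=tQ$ turns \eqref{eq:flow} into $t\dot Q=F(Q,t^2)$, where
\[
F(Q,h)=P_K\!\left(\frac{QR(hQ^\top Q)}{\norm{QR(hQ^\top Q)}}\right)-Q .
\]

\begin{lemma}[Boundary solution]\label{lem:boundary}
Let $Q_*\ne0$ satisfy $F(Q_*,0)=0$, and suppose $J=\partial_QF(Q_*,0)$ has no eigenvalue with positive real part. Then there is a solution with $Q=Q_*+O(t^2)$. It is the only solution with $Q=Q_*+O(t^c)$ for some $c>0$. It stays in any linear subspace that contains $Q_*$ and is preserved by every $F(\cdot,h)$. Among triples $(C,\Lop,Q_*)$ satisfying the hypothesis, the solution varies continuously and the constants are locally uniform.
\end{lemma}
\begin{proof}
Write $y=Q-Q_*$ and $t\dot y=Jy+N(y,t)$. Here $N=O(\norm y^2+t^2)$, with Lipschitz constant $O(\norm y+t^2)$ in $y$. For $0<c\le2$ and $0<v\le t$ we have $\norm{(t/v)^J}=O((t/v)^{c/2})$. Functions $y=O(t^c)$ therefore solve the equation exactly when
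\[
y(t)=\int_0^t(t/v)^JN(y(v),v)\,\frac{dv}v .
\]
In the norm $\sup_{t\le t_*}t^{-c}\norm{y(t)}$, the right side has Lipschitz constant $O(t_*^c)$ on any fixed ball. This proves uniqueness. For $c=2$ and small $t_*$ it also maps a suitable ball into itself, which proves existence. The iteration started at zero stays in any subspace of the stated kind.

The bound for $c=2$ is uniform under small changes of $J$, so $t_*$ and the ball can be chosen locally uniformly. Any limit of solutions for converging triples then solves the limiting problem with $y=O(t^2)$. Uniqueness gives continuity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:orbit}]
The matrix $Q_*=P_K(X)$ satisfies $Q_*C=s_jX$, so $F(Q_*,0)=0$. Suppose $J$ had an eigenvalue with positive real part. The unstable manifold theorem would give a nonconstant solution of $t\dot Q=F(Q,0)$ that tends to $Q_*$ as $t\downarrow0$. In the time $\tau$, the matrix $Y=tQC$ would solve the homogeneous equation with $\nu=0$, and $Y/\norm Y\to X$ as $\tau\to-\infty$.

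For $i\le j$, the nonnegative nonincreasing function $\delta_i$ would tend to zero at $-\infty$, so it would vanish. Then $Cz_i=\lambda_iz_i$ and $u_i'=\lambda_iq(\xi_i)$. The same reasoning applied to the entropy of Lemma~\ref{lem:entropy} gives $\xi\equiv\pi^{(j)}$. Hence $Y'=s_jY$ and $Y/\norm Y\equiv X$. This forces $\frac d{dt}(tQ)=Q_*$, so $Q\equiv Q_*$, a contradiction.

Lemma~\ref{lem:boundary} therefore applies. Leading shapes with the same row space differ by a left isometry, and left isometries map solutions to solutions with the same predictor.
\end{proof}

Leading shapes form a compact set, and $\dot W=P_K(X)+O(t^2)$ along their orbits. We shrink $\rho_0$ so that every $\norm{\overline M_\cE}$ increases strictly until it has passed $\rho_0$.

\subsection{A trapping region and the initial layer}
Let $\cK=\{j<D:\lambda_j>\lambda_{j+1}\}\cup\{D\}$. By \eqref{eq:D}, each $j\in\cK$ satisfies $\lambda_j>\lambda_{j+1}$ or $j=\bar r$. In the second case $\sigma_{j+1}\equiv0$. Let $g>0$ be a lower bound for the gaps between distinct eigenvalues. Choose $\alpha<1$ so close to one that
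\[
(1-\alpha^4)\,\norm C\max_{[0,1]}|q'|<g/2,\qquad
\alpha^2>\pi^{(k)}_{j+1}/\pi^{(k)}_j\quad(j\in\cK,\ j<k\le D).
\]
For $\delta_*>0$ define
\[
\cT=\{Y:\ \sigma_{j+1}<\alpha\sigma_j\ \text{ and }\ \delta_j<\delta_*\ \text{ for all }j\in\cK\}.
\]

\begin{lemma}[Trapping]\label{lem:trap}
If $\delta_*$ and then $\rho_0$ are small enough, a solution of \eqref{eq:Y} cannot leave $\cT$ while $\norm M\le\rho_0$. In this region $u_1'\ge\lambda_1/2$, and $\delta_j'\le-c\delta_j+O(\norm E^2)$ for $j\in\cK$. The constants do not depend on the seed or on $\nu$.
\end{lemma}
\begin{proof}
In $\cT$, equations \eqref{eq:z} and \eqref{eq:delta} give
\[
\delta_j'\le-2\Gamma_j+\frac{4\norm E}{1-\alpha^2}\sum_{i\le j<l}|C_{il}|\le-\Gamma_j+O(\norm E^2).
\]
For small $\delta_*$, the point of $\Sigma_j$ nearest to $\delta_j$ is zero, so $\Gamma_j\ge c\delta_j$ by Lemma~\ref{lem:proj}. For small $\rho_0$ it follows that $\delta_j$ cannot reach $\delta_*$.

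Suppose next that $\sigma_{j+1}\ge\alpha^2\sigma_j$. Then $\lambda_j-\lambda_{j+1}\ge g$ and $\hat\xi_j-\hat\xi_{j+1}\le1-\alpha^4$. By \eqref{eq:u} and \eqref{eq:kyfan},
\[
(u_j-u_{j+1})'\ge q_j(C_{jj}-C_{j+1,j+1})-|q_j-q_{j+1}|\norm C-2\norm E\ge\tfrac g2-2\delta_*-2\norm E>0 .
\]
So the ratio $\sigma_{j+1}/\sigma_j$ cannot reach $\alpha$. Finally, \eqref{eq:kyfan} with $j=\min\cK$ gives $u_1'\ge\lambda_1-\delta_*-\norm E$.
\end{proof}

\begin{lemma}[Initial layer]\label{lem:layer}
For almost every seed the following holds. For each $\tau\ge0$ and $j\le\bar r$, the matrix $\eps^{-b_1-\dots-b_j}\wedge^jY^\eps(\tau)$ has a nonzero limit $\Omega_j(\tau)$. Moreover, there is $\tau_0$ such that $Y^\eps(\tau_0)\in\cT$ for all small $\eps$.
\end{lemma}
\begin{proof}
\emph{The limit on bounded intervals.} Write $Y^\eps=\diag(\eps^{b_i})Z^\eps$. Then $(Z^\eps)'=Z^\eps(BC+E)$ and $Z^\eps(0)\to UC$. On bounded intervals $W=O(\eps)$, so $E\to0$. Continuous dependence gives $Z^\eps\to Z$, where $Z'=ZB^0C$ and $B^0$ is as follows.
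\begin{itemize}
\item If $\gamma\ge1$, let $k=\#\{i:b_i=1\}$. The first $k$ rows $Z_{\rm top}$ solve the homogeneous equation with stabilizer $\lim\nu/\eps$, and $B^0$ is their multiplier.
\item If $\gamma<1$, then $B^0=aI$, and we put $k=0$.
\end{itemize}
In both cases $B^0$ depends only on the first $k$ rows of $U$. The limit $\Omega_j$ has the rows $\bigwedge_{i\in I}Z_i$ for the $j$-element sets $I$ that minimize $\sum_{i\in I}b_i$. Its other rows vanish. It is nonzero when the first $\bar r$ rows of $U$ are independent.

The two conditions defining $\cT$ at $j$ can be read from $\wedge^jY$. The ratio of its second singular value to its first is $\sigma_{j+1}/\sigma_j$. Its top right singular vector $\zeta$ satisfies $\ip\zeta{C^{[j]}\zeta}=\tr(C\Pi_j)$. These conditions are open and scale invariant. It therefore suffices to show that, almost surely, $\Omega_j(\tau)$ satisfies them for every $j\in\cK$ and all large $\tau$.

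\emph{Orders $j\le k$.} Here $\Omega_j$ is $\wedge^jZ_{\rm top}$ with zero rows added. The claim follows from Lemma~\ref{lem:hom} and the choice of $\alpha$.

\emph{Orders $j>k$.} Now $k<D$. Condition on the first $k$ rows. By Lemma~\ref{lem:hom}, or trivially if $k=0$, there is an ordered eigenbasis in which
\[
B^0C\to A=\diag(s_k,\dots,s_k,a\lambda_{k+1},\dots,a\lambda_r)
\]
and the row space of $Z_{\rm top}$ converges to the span of $v_1,\dots,v_k$. Every minimizing set $I$ contains $\{1,\dots,k\}$. So the rows of $\Omega_j$ belong to the space $\cV$ of solutions of $\zeta'=\zeta(B^0C)^{[j]}$ with values in $Z_1\wedge\dots\wedge Z_k\wedge\Lambda^{j-k}\R^r$. This space of values converges to $\cV_\infty=v_1\wedge\dots\wedge v_k\wedge\Lambda^{j-k}\R^r$, which is invariant under the symmetric matrix $A^{[j]}$. Let $\cV_+$ be the top eigenspace of $A^{[j]}$ on $\cV_\infty$. On $\cV_+$ the operator $C^{[j]}$ equals $\lambda_1+\dots+\lambda_j$.

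We claim that, outside a proper subspace of $\cV$, the direction of $\zeta$ approaches $\cV_+$. This is clear if $\cV_+=\cV_\infty$. Otherwise let $h_1>h_2$ be the two largest distinct eigenvalues on $\cV_\infty$, and let $\chi$ be the squared norm of the projection of $\zeta/\norm\zeta$ onto $\cV_+$. Uniformly over nonzero $\zeta\in\cV$,
\[
(\log\norm\zeta)'\le h_1\chi+h_2(1-\chi)+o(1),\qquad \chi'\ge2(h_1-h_2)\chi(1-\chi)-o(1).
\]
Hence either $\chi\to1$ and $\zeta$ has exponential growth rate $h_1$, or $\chi\to0$ and the rate is at most $h_2$. The solutions of rate at most $h_2$ form a subspace. It is proper, because $\chi\ge\frac12$ at a sufficiently late time forces $\chi\to1$. This proves the claim.

Decomposable initial values span $\cV$. So a given row of $\Omega_j$ with minimizing index set lies in that subspace only if a nonzero polynomial in the remaining rows of $U$ vanishes. This has probability zero. Almost surely, then, all nonzero rows of $\Omega_j$ approach $\cV_+$ in direction. If $\lambda_j>\lambda_{j+1}$ or $j=r$, the space $\cV_+$ is a line. Otherwise $j=m$, and $\Omega_j$ has a single row. In either case the singular value ratio and the deficit $\delta_j$ tend to zero.
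\end{proof}

\subsection{The clocks and the entrance rank}
\begin{proof}[Proof of Theorem~\ref{thm:entrance}(i)]
Fix a seed as in Lemma~\ref{lem:layer} and put $L=\log(1/\eps)$. Let $T$ be the first value of $\tau$ at which $\norm M=\rho$. Since $W'=O(\norm W)$, we have $T\to\infty$. By Lemma~\ref{lem:trap}, $Y\in\cT$ on $[\tau_0,T]$. The bound $u_1'\ge\lambda_1/2$ then gives $T=O(L)$ and $E(\tau)=O(e^{-\lambda_1(T-\tau)})$.

\emph{Reduction to a scalar system.} For a small $c>0$ put
\[
\omega(\tau)=e^{-c\tau}+e^{-c(T-\tau)},\qquad\text{so that}\qquad\int_0^T\omega=O(1).
\]
Lemma~\ref{lem:trap} gives $\delta_j=O(\omega^2)$ for $j\in\cK$. Each $i\le D$ has an index $j\in\cK$ with $j\ge i$ and $\lambda_j=\lambda_i$, so $C_{ii}\ge\lambda_i-O(\omega^2)$ by \eqref{eq:kyfan}. Summing gives $\delta_i=O(\omega^2)$ for all $i\le D$, and Lemma~\ref{lem:proj} gives $\Gamma_i=O(\omega^2)$. Together with \eqref{eq:u}, \eqref{eq:delta} and \eqref{eq:kyfan}, this yields
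\begin{align}
Cz_i=\lambda_iz_i+O(\omega),\qquad u_i'&=\lambda_iq(\hat\xi_i)+O(\omega)&&(i\le D),\label{eq:red}\\
u_l'&\le\lambda_{D+1}q(\hat\xi_l)+O(\omega)&&(D<l\le\bar r).\label{eq:red2}
\end{align}
These bounds are trivial on $[0,\tau_0]$, so they hold on $[0,T]$. Lemma~\ref{lem:layer} at $\tau=0$ gives $u_i(0)=-b_iL+O(1)$. Therefore
\begin{equation}\label{eq:free}
u_i\le f_i+O(1),\qquad f_i(\tau):=a\max\{\lambda_i,0\}\,\tau-b_iL\qquad(i\le\min\{D+1,\bar r\}).
\end{equation}

For $j\le D$, let $w_j^-$ and $w_j^+$ be the minimum and maximum of $u_i-\frac12\log\pi_i^{(j)}$ over $i\le j$. The share $\sigma_i^2/\sum_{l\le j}\sigma_l^2$ is at most $\pi_i^{(j)}$ at a minimizing index and at least $\pi_i^{(j)}$ at a maximizing index. This share is at least $\hat\xi_i$ and exceeds it by $O(\xi_{j+1}+\nu/\norm Y)$. Since $q$ decreases and $\lambda_iq(\pi_i^{(j)})=s_j$, we obtain almost everywhere
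\begin{equation}\label{eq:minmax}
(w_j^-)'\ge s_j-O(\omega),\qquad (w_j^+)'\le s_j+O\bigl(\omega+\xi_{j+1}+\nu/\norm Y\bigr).
\end{equation}

\emph{The staircase.} Put $\tau_j=\theta_jL$. Let $\psi$ be the continuous function that equals $f_1$ on $[0,\tau_1]$, has slope $s_j$ on $[\tau_j,\tau_{j+1}]$, and has slope $s_D$ after $\tau_D$. By \eqref{eq:clock}, $\psi(\tau_j)=f_j(\tau_j)=-\beta_jL$. We claim that, for $i\le D$ and $\tau\le\min\{T,\tau_D\}$,
\begin{equation}\label{eq:stair}
u_i=f_i+O(1)\ \text{ if }\tau\le\tau_i,\qquad u_i=\psi+O(1)\ \text{ if }\tau\ge\tau_i .
\end{equation}
All intervals in the proof of this claim are cut off at $T$.

If $\tau_1>0$, then $\gamma<1$ and $f_1(\tau_1)=-\gamma L$. On $[0,\tau_1]$ we get $\hat\xi_i\le\sigma_1^2/\nu^2=O(e^{-2a\lambda_1(\tau_1-\tau)})$, which has a bounded integral. Since $q(x)=a+O(x)$, \eqref{eq:red} gives \eqref{eq:stair} on this interval. For every $\gamma$ we now have $\nu=O(\sigma_1(\tau_1))$. As $u_1'\ge\lambda_1-O(\omega)$, the ratio $\nu/\norm Y$ has a bounded integral over $[\tau_1,T]$.

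Suppose \eqref{eq:stair} holds up to $\tau_j$, where $j<D$, and consider $[\tau_j,\tau_{j+1}]$. The first bound in \eqref{eq:minmax} gives $u_i\ge\psi-O(1)$ for $i\le j$. With \eqref{eq:free} this implies
\[
\xi_{j+1}=O\bigl(e^{2(f_{j+1}-\psi)}\bigr)=O\bigl(e^{-2(a\lambda_{j+1}-s_j)(\tau_{j+1}-\tau)}\bigr),
\]
which has a bounded integral. The second bound in \eqref{eq:minmax} now gives $u_i\le\psi+O(1)$ for $i\le j$. For $j<i\le D$ we have $\hat\xi_i\le\xi_{j+1}$, so \eqref{eq:red} gives $u_i=f_i+O(1)$. This proves \eqref{eq:stair} by induction.

It remains to show that $u_d(T)=O(1)$ and $\sigma_{d+1}(T)\to0$. We use $u_1(T)=O(1)$. The second assertion is trivial when $d=\bar r$.

\emph{The case $\beta_D\le0$.} If $T>\tau_D$, then $u_1(\tau_D)\ge-O(1)$, so $T-\tau_D=O(1)$. Thus \eqref{eq:stair} holds on all of $[0,T]$. It follows that $T=\tau_*+O(1)$, where $\tau_*=\tau_d+\beta_dL/s_d$ is the zero of $\psi$. Since $\tau_d\le\tau_*$, we get $u_d(T)=O(1)$.

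If $d<D$, then $\tau_*<\tau_{d+1}$. If $d=D<\bar r$, then $\tau_*=\tau_D>0$, $f_D(\tau_*)=0$ and $\lambda_{D+1}<\lambda_D$. In both cases $f_{d+1}(\tau_*)$ is a fixed negative multiple of $L$, and \eqref{eq:free} gives $\sigma_{d+1}(T)\to0$.

\emph{The case $\beta_D>0$.} Now $d=D$, and \eqref{eq:stair} gives $T-\tau_D\ge cL$. By \eqref{eq:D}, \eqref{eq:red} and \eqref{eq:red2}, Lemma~\ref{lem:entropy} applies on $[\tau_D,T]$ to $(\lambda_1,\dots,\lambda_{\bar r})$. Its error term is $O(\omega+\nu/\norm Y)$, and $H(\tau_D)=O(1)$. So $H=O(1)$ throughout, which means $\sigma_D\asymp\sigma_1$. We also get $\int_{\tau_D}^T\xi_{D+1}^2=O(1)$, and hence $\xi_{D+1}=O(L^{-1/2})$ at some time in this interval.

If $D<\bar r$, then $(u_{D+1}-w_D^-)'\le O(\omega)$ by \eqref{eq:D}, \eqref{eq:red2} and \eqref{eq:minmax}. Since $w_D^-=u_1+O(1)$, the bound on $\xi_{D+1}$ persists until $T$. This argument includes the marginal case $a\lambda_{D+1}=s_D$.
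\end{proof}

\subsection{Identification of the limit}
\begin{proof}[Proof of Theorem~\ref{thm:entrance}(ii)]
Let $\beta_d>0$. The preceding proof shows that $T-\tau_d\to\infty$ and that $\sigma_d\asymp\sigma_1$ on $[\tau_d,T]$.

\emph{The subspace.} For small $\eps$ we have $\sigma_{d+1}\le\alpha\sigma_d$ on $[\tau_0,T]$. If $d\in\cK$, this is Lemma~\ref{lem:trap}. Otherwise $d<D$ and $\lambda_d=\lambda_{d+1}$. Then $(u_d-u_{d+1})'\le O(\omega)$ by \eqref{eq:red}, and the claim follows from $(u_d-u_{d+1})(T)\to\infty$.

Equations \eqref{eq:z} and \eqref{eq:red} now give $\Pi_d'=O(\omega)$ on $[\tau_0,T]$. For fixed $\tau\ge\tau_0$, the gap makes the top singular value of $\Omega_d(\tau)$ simple. So $\Pi_d^\eps(\tau)$ converges as $\eps\downarrow0$. These limits converge in turn to a projector $\Pi_\infty$ as $\tau\to\infty$. Integrating the bound on $\Pi_d'$ gives
\begin{equation}\label{eq:subspace}
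\limsup_{\eps\downarrow0}\norm{\Pi_d^\eps(T+\tau)-\Pi_\infty}=O(e^{c\tau})\qquad(\tau\le0).
\end{equation}
Let $\cE$ be the range of $\Pi_\infty$.

\emph{The orbit.} Along a subsequence of any sequence $\eps\downarrow0$, the curves $W^\eps(T+\cdot)$ converge locally uniformly on $\R$. The limit $\overline W$ solves \eqref{eq:tau} with $\nu=0$ and has rank $d$. On $(-\infty,0]$ its weights $\bar\xi$ stay in a compact subset of the open $d$-point simplex. Passing to the limit in the integrated form of \eqref{eq:Y} and \eqref{eq:red} gives
\[
\bar u_i'=\lambda_iq(\bar\xi_i)+O(e^{c\tau}),\qquad
\norm{\overline Y'-s_d\overline Y}=O\bigl(e^{c\tau}+\norm{\bar\xi-\pi^{(d)}}\bigr)\norm{\overline Y}.
\]
On that compact set $H\asymp\norm{\bar\xi-\pi^{(d)}}^2$, so Lemma~\ref{lem:entropy} gives $H'\le-cH+O(e^{c\tau})$. Since $H$ is bounded, $H=O(e^{c\tau})$. After decreasing $c$, the second estimate integrates to
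\[
\overline Y(\tau)=e^{s_d\tau}\bigl(Y_*+O(e^{c\tau})\bigr),\qquad Y_*\ne0 .
\]
By \eqref{eq:red} and \eqref{eq:subspace}, $X=Y_*/\norm{Y_*}$ is a leading shape with row space $\cE$.

In the time $\bar t(\tau)=\int_{-\infty}^\tau\norm{\overline Y}$, and for a possibly smaller $c$, we obtain
\[
\overline W/\bar t=s_dXC^{-1}+O(\bar t^{\,c})=P_K(X)+O(\bar t^{\,c}).
\]
The column space of $\overline W$ is constant, so we may regard $\overline W$ as a $d\times r$ solution. By Lemma~\ref{lem:boundary}, its predictor is $\overline M_\cE$.

\emph{Physical time.} The physical time at $T+\tau$ is $\int_0^{T+\tau}(\norm{Y^\eps}+\nu)$. We have $\nu T\to0$, and $\norm{Y^\eps(T+\tau)}=O(e^{\lambda_1\tau})$ for $-T\le\tau\le0$. By dominated convergence, this time converges to $\bar t(\tau)$, locally uniformly. Moreover $\bar t(0)$ is the first hitting time of the radius $\rho$, by the choice of $\rho_0$. The limits do not depend on the subsequence, which proves the asserted convergence.

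\emph{The law of $\cE$.} If an orthogonal matrix $O$ commutes with $C$, replacing $U$ by $UO$ replaces $Z$ by $ZO$ and $\cE$ by $O^\top\cE$. These matrices preserve the law of $U$ and act transitively on the leading subspaces of dimension $d$. So $\cE$ is uniform.

Finally, in the isotropic regime \eqref{eq:clock} gives $\theta_j=0$ and $\beta_j=1$ for all $j\le D$.
\end{proof}

\section{Comparison and Path Separation}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
It suffices to find positive margins along a subsequence of every sequence $\eps\downarrow0$. Choose the subsequence so that $W^\eps(T)$ converges. The solution with $\nu=0$ from the limit reaches a loss below $\Phi(M_\dagger)-2h$, for some $h>0$, at a finite time $S$. Every factor of $M_\dagger$ is an equilibrium, because $\norm{WR}^2=\tr(RMR)$. By uniqueness, the predictor of this solution keeps a positive distance from $M_\dagger$ on $[0,S]$.

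By Proposition~\ref{prop:global} and Gronwall's inequality, the actual path keeps half this distance on $[T,T+S]$ for small $\eps$. Afterwards it lies in the closed set $\{\Phi\le\Phi(M_\dagger)-h\}$, which does not contain $M_\dagger$. Before $T$ it satisfies $\norm M\le\rho<\norm{M_\dagger}$. This proves bypass. The second assertion follows directly from Theorem~\ref{thm:entrance}(ii).
\end{proof}

\begin{lemma}[Diagonal solutions]\label{lem:diag}
Suppose $\Lop$ preserves the matrices that are diagonal in an ordered eigenbasis. A solution of \eqref{eq:tau} that starts at $\sum_{i\in I}w_ie_iv_i^\top$, with all $w_i\ne0$, keeps this form. Its terminal predictor minimizes $\Phi$ over the cone generated by $v_iv_i^\top$, $i\in I$.
\end{lemma}
\begin{proof}
On such factors $R$ and $B$ are diagonal, and the equation reads $w_i'=w_iR_{ii}B_{ii}$ with $B_{ii}\ge1$. Boundedness forces $R_{ii}\le0$ in the limit, and stationarity gives $w_i^2R_{ii}=0$. These are the optimality conditions for the convex function $\Phi$ on the cone.
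\end{proof}

\section{Residual Inertia and the Depth Thresholds}

\subsection{Explicit depths}
\begin{proof}[Proof of Proposition~\ref{prop:depth}]
Suppose $D\ge j$, so that $s_j<a\lambda_j$. For $i\le j$, \eqref{eq:twosided} gives
\[
\lambda_i^2/\lambda_j^2-1<a^2\lambda_i^2/s_j^2-1\le(a^2-1)\pi_i^{(j)} .
\]
Summing yields $\Delta_j<a^2-1$, that is, $K\ge K_j^\circ$.

Suppose $D<j$, so that $s_D\ge a\lambda_j$. For $i\le D$, \eqref{eq:twosided} gives $\frac8{15}(a^2-1)\pi_i^{(D)}\le\lambda_i^2/\lambda_j^2-1$. Summing yields $a^2-1\le\frac{15}8\Delta_j$. One more step multiplies $a^2-1$ by more than $\frac94>\frac{15}8$, so this forces $K\le K_j^\circ$. The first assertion follows.

Now assume \eqref{eq:suff} and put $S=(\sum_{i<j}\lambda_i^2)^{1/2}$. For $k<j$, the bound $xq(x)^2\le1$ gives
\[
s_k^2=\sum_{i\le k}\lambda_i^2\,\pi_i^{(k)}q(\pi_i^{(k)})^2\le S^2<(a\lambda_j)^2 .
\]
So $D\ge j$ by \eqref{eq:D}. By \eqref{eq:clock}, $\beta_j\ge\beta_1-S\theta_j=\beta_1-S(b_j-\beta_j)/(a\lambda_j)$. Hence $(a\lambda_j-S)\beta_j\ge a\lambda_j\beta_1-Sb_j>0$, and $d\ge j$.
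\end{proof}

\subsection{The bypass theorem and its converse}
\begin{proof}[Proof of Lemma~\ref{lem:inertia}]
We recall Long's cone argument. Let $R_s=R(M_s)$, let $\Pi$ be the projector onto its kernel, and put $N=R_s-h\Pi$ for a small $h>0$. A fixed linear combination $w$ of the rows of $W$ solves $w'=wRB$. Choose $\kappa>0$ with $R_s\preceq\kappa R_s^2$. On the cone $wNw^\top\ge0$ we have $h\norm{w\Pi}^2\le\kappa\norm{wR_s}^2$, and hence $\norm w=O(\norm{wR_s})$. At late times it follows that, on this cone,
\[
(wNw^\top)'=2wRBNw^\top\ge\bigl(2-2a\sqrt{\kappa h}-o(1)\bigr)\norm{wR_s}^2\ge\kappa^{-1}wNw^\top .
\]
If the asserted inequality failed, the row space at a late time would contain a nonzero vector in the positive eigenspace of $R_s$. That combination of rows would grow exponentially, contradicting convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
By convexity, a stationary predictor with $R\preceq0$ is a global minimizer. So $\iota(M_\dagger)\ge1$, and $2\le j\le r$. Let $d\ge j$. By Theorem~\ref{thm:entrance}(i), every limit point at the first radius has rank $d$. The solution from it has a stationary terminal predictor $M_s$ of rank at most $m$. Lemma~\ref{lem:inertia} gives $n_+(R(M_s))\le r-d<\iota(M_\dagger)$, so $\Phi(M_s)<\Phi(M_\dagger)$. Propositions~\ref{prop:transfer} and~\ref{prop:depth} complete the proof.
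\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Work in the eigenbasis of $C$. Put $N=2^{j-2}$ and $n=N+r$, and choose $h>0$ with $h^2<\lambda_r/\lambda_1$. Take the $N$ inputs $(1,\pm2,\dots,\pm2,0,\dots,0)$ with exactly $j-1$ nonzero entries, each with label zero. Add the inputs $he_l$ with labels $n\lambda_l/h^2$ for $1\le l\le r$. The inputs span $\R^r$, the task matrix is $C$, and $\Lop$ preserves diagonal matrices.

By Lemmas~\ref{lem:boundary} and~\ref{lem:diag}, the rank-$d$ entrance orbit is diagonal. It ends at a minimizer of $\Phi$ among nonnegative diagonal matrices supported on the first $d$ coordinates. For $d=1$ this gives $M_1=\mu e_1e_1^\top$ with $\mu=n\lambda_1/(N+h^4)$. The residual $R_1=R(M_1)$ is diagonal, with first entry zero and
\[
(R_1)_{ll}=\lambda_l-\frac{4N\lambda_1}{N+h^4}<0\quad(2\le l<j),\qquad (R_1)_{ll}=\lambda_l>0\quad(l\ge j).
\]
In particular $n_+(R_1)=r+1-j$.

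A stationary $M$ has $\Phi(M)=-\frac12\ip CM$. If $\Phi(M)\ge\Phi(M_1)$, then $\lambda_lM_{ll}\le\ip CM\le\lambda_1\mu\le n\lambda_1^2$. The block of $R(M)$ on the coordinates $l\ge j$ is $\diag(\lambda_l-h^4M_{ll}/n)$, which is then positive definite by the choice of $h$. Hence $\iota(M_1)=r+1-j$, and Theorem~\ref{thm:depth} gives bypass when $d\ge j$.

Let $d<j$. For a diagonal $M\succeq0$ supported on the first $d$ coordinates,
\[
\Phi(M)-\Phi(M_1)=-\sum_{l=2}^d(R_1)_{ll}M_{ll}+\tfrac12\ip{M-M_1}{\Lop(M-M_1)},
\]
and this is positive unless $M=M_1$. So the entrance orbit ends at $M_1$, and Proposition~\ref{prop:transfer} gives a visit.
\end{proof}

\subsection{Rotation-invariant inputs}
\begin{proof}[Proof of Theorem~\ref{thm:three}]
By the strong law, the empirical tasks $(C_n,\Lop_n)$ converge almost surely to $(C,\Lop)$. Fix such a sample sequence. For any task with $\bar r\ge2$, \eqref{eq:D} shows that $D\ge2$ exactly when $a\lambda_2>\lambda_1$. In case (ii), for large $n$, the top eigenvalue of $C_n$ is simple and the entrance rank is one. So the path visits $M_1$.

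In case (i) the entrance rank is at least two for large $n$. Let $\phi_n$ be the least empirical loss among predictors of rank at most one. Since $\Lop$ is positive definite, $\phi_n\to\phi:=-\lambda_1^2/(6\varkappa)$. By Proposition~\ref{prop:transfer}, it suffices to show that, for large $n$, every entrance orbit of the selected rank ends below $\phi_n$.

Suppose this fails along a subsequence. Passing to a further subsequence, we may assume that the rank $d$ is constant and that the ordered eigenbases, levels, and weights of the offending leading shapes converge. The limiting shape is $X=\sum_{i\le d}\sqrt{\pi_i}\,e_iv_i^\top$, where $(v_i)$ is an ordered eigenbasis of $C$, $\pi_1\ge\dots\ge\pi_d\ge0$, and $\lambda_iq(\pi_i)=s$ for $i\le d$. If $\pi_2=0$, then $\pi_1=1$ and $\lambda_1=s=a\lambda_2$, contrary to the hypothesis. So $\pi_2>0$.

The hypothesis of Lemma~\ref{lem:boundary} is closed under limits, so it holds at $Q_*=P_K(X)$ for the population task. The empirical orbits therefore converge, at a small positive time, to the boundary solution from $Q_*$. The operator $\Lop$ preserves diagonal matrices in every orthonormal basis. So this solution is diagonal, and its first two entries are nonzero.

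The predictor $\lambda_1v_1v_1^\top/(3\varkappa)$ has loss $\phi$, and its residual in the direction $v_2$ is $\lambda_2-\lambda_1/3>0$. By Lemma~\ref{lem:diag}, the boundary solution has loss strictly below $\phi$ at a finite time. By continuous dependence, the empirical orbits then fall below $\phi_n$ for large $n$, a contradiction.

Finally, $(3/2)^3>3>\lambda_1/\lambda_2$, so case (i) contains every $K\ge3$.
\end{proof}

\end{document}
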